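\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\deff}{d_{\textup{eff}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Nystr\"om preconditioning for NysADMM:\\ a simpler proof via one Gaussian integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main guarantee for NysADMM, due to Zhao, Frangella, and Udell: a Gaussian Nystr\"om preconditioner whose rank is proportional to the effective dimension yields condition number at most $8$, except with exponentially small probability.
The proof evaluates one Gaussian integral in two orders.
It needs no concentration inequality, comparison theorem, net, or estimate for the singular values of a random matrix.
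It also improves the constants: a sketch of size $6\deff(\rho)+3\log(1/\delta)$ gives condition number at most $11/5$ with probability at least $1-\delta$.
The guarantees for the subproblem solver, the ADMM iteration, and adaptive rank selection follow, and we prove these as well.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider the regularized linear system
\begin{equation}\label{eq:system}
  (H+\rho I)x=r,
\end{equation}
where $H\in\R^{d\times d}$ is symmetric positive semidefinite and $\rho>0$.
When the alternating direction method of multipliers (ADMM) is applied to the lasso, the elastic net, or a support vector machine, most of its time goes into systems of this form.
The NysADMM algorithm of Zhao, Frangella, and Udell \cite{ZFU} solves them by preconditioned conjugate gradients (PCG).
Its preconditioner $P$ is built from the products of $H$ with $s$ Gaussian vectors.

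The theory of NysADMM rests on one result, \cite[Theorem 4.1]{ZFU}.
In terms of the effective dimension $\deff(\rho)=\tr\big(H(H+\rho I)^{-1}\big)$, it says that
\begin{equation}\label{eq:original}
  s\ge 8\Big(\sqrt{\deff(\rho)}+\sqrt{8\log(16/\delta)}\Big)^2
  \quad\Longrightarrow\quad
  \mathbb{P}\Big\{\kappa_2\big(P^{-1/2}(H+\rho I)P^{-1/2}\big)\le 8\Big\}\ge 1-\delta .
\end{equation}
The original proof imports a theorem that controls a Gaussian sample covariance matrix in all directions at once.
We show that this control is unnecessary.
A large approximation error produces a long vector that the sketch annihilates.
One such vector is enough to make a certain Gaussian integral large, whereas the mean of that integral over the sketch is at most $1$.

\subsection{Contributions}
\begin{enumerate}
  \item We prove \eqref{eq:original} from first principles.
  The probabilistic part is one lemma (Lemma~\ref{lem:moment}) followed by Markov's inequality.
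  The lemma uses the scalar Gaussian integral, Stirling's bound, and the inequalities of Hadamard and H\"older.
  \item The same proof gives a smaller condition number from a smaller sketch (Theorem~\ref{thm:main}).
  \item We derive the other guarantees of \cite[Section 4]{ZFU}.
  The only additional fact that we quote about the algorithms is the minimization property that characterizes conjugate gradients.
\end{enumerate}

\subsection{Related work}
Frangella, Tropp, and Udell \cite{FTU} bounded the expected condition number under randomized Nystr\"om preconditioning.
The deterministic facts in Lemma~\ref{lem:det} come from their analysis, and we reprove them.
What changes here is the bound on the approximation error, for which we know three earlier routes.

The first is that of \cite{ZFU}.
It passes to a regularized Nystr\"om approximation, following Bach \cite{Bach} and Alaoui and Mahoney \cite{AM}, and applies a covariance deviation theorem \cite{CNW,LP}.
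The second is that of Halko, Martinsson, and Tropp \cite{HMT}, on which \cite{FTU} builds.
It splits the spectrum into a head and a tail, and combines a Gaussian comparison inequality with bounds on the pseudoinverse of a Gaussian matrix; exponential tails also call for Gaussian concentration.
The third views the error as the squared radius of a random section of an ellipsoid.
Such radii are studied in \cite{HKNPU,GLTV} and can be bounded by Gordon's escape theorem \cite{Gordon}.
This route is short to cite, and for large $s$ it has a better leading constant than ours.
Its difficulty lies inside Gordon's theorem, whose proof uses a minimax comparison inequality and Gaussian concentration.
Our argument uses none of these tools.

The closest earlier idea is Klartag's method for bounding diameters of random sections of a convex body \cite{Klartag}; see also \cite[Section 3]{GHT}.
It integrates a power of the Euclidean norm over a random section, and observes that one long vector in the section forces the integral to be large.
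We borrow this principle.
Those works integrate against volume, and their estimates involve the ambient dimension.
We integrate against a Gaussian measure whose covariance has trace $\deff(\rho)$.
The long vector then splits off as an independent summand, and the ambient dimension never appears.
Gaussian averaging also replaces a union bound in the PAC-Bayesian analysis of Oliveira \cite{Oliveira}.

\subsection{Organization of the paper}
Section~\ref{sec:algo} recalls the preconditioner and the algorithm.
Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes.
The proofs are in Appendix~\ref{sec:proofs}.
The complete proof of \eqref{eq:original} occupies Sections~\ref{sec:prelim} and~\ref{sec:mainproof}.

\subsection{Notation and preliminaries}
We abbreviate symmetric positive semidefinite to psd, and write $A\preceq B$ when $B-A$ is psd.
Recall that inversion reverses this order on positive definite matrices.
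The symbol $\|\cdot\|$ is the Euclidean norm on vectors and the spectral norm on matrices, and $\kappa_2$ is the associated condition number.
We set $H_\rho=H+\rho I$ and $\|x\|_{H_\rho}^2=x^TH_\rho x$.
Logarithms are natural unless a base is shown, and $\delta\in(0,1)$.
Gaussian vectors may have singular covariance.
As in \cite{ZFU}, the analysis is in exact arithmetic.

\section{Algorithm}
\label{sec:algo}

\subsection{Randomized Nystr\"om approximation and PCG}
Let $1\le s\le d$, and let $\Omega\in\R^{d\times s}$ have independent $N(0,1)$ entries.
The Nystr\"om approximation and its error are
\[
  \hat H=(H\Omega)(\Omega^TH\Omega)^\dagger(H\Omega)^T,\qquad E=H-\hat H,
\]
where $\dagger$ is the pseudoinverse.
Write $\hat H=U\hat\Lambda U^T$, where $U\in\R^{d\times s}$ has orthonormal columns and $\hat\Lambda$ is diagonal with entries $\hat\lambda_1\ge\dots\ge\hat\lambda_s\ge0$.
The Nystr\"om preconditioner is\footnote{If the required sketch size exceeds $d$, one takes $s=d$. Then almost surely $E=0$ and $P$ is a multiple of $H_\rho$, so the condition number is $1$.}
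\begin{equation}\label{eq:P}
  P=\frac{1}{\hat\lambda_s+\rho}\,U(\hat\Lambda+\rho I)U^T+(I-UU^T).
\end{equation}
Nystr\"om PCG is the conjugate gradient method for \eqref{eq:system} with preconditioner $P$.
We start it at $x_0=0$, as the error bounds of \cite{ZFU} implicitly do.

\subsection{NysADMM}
The convergence theory of \cite{ZFU} concerns the problem
\begin{equation}\label{eq:problem}
  \text{minimize}\quad f(x)+h(x),\qquad f(x)=\tfrac12x^THx-c^Tx,
\end{equation}
where $h$ is closed, proper, and convex, and a solution is assumed to exist.
Up to a constant, $f$ is the sum of the loss $\frac12\|Ax-b\|^2$ and a smooth regularizer with constant psd Hessian.
The dual problem is to maximize $-f^*(-p)-h^*(p)$ over $p\in\R^d$.
From any $z^0,u^0\in\R^d$, NysADMM repeats
\begin{equation}\label{eq:admm}
\begin{aligned}
  x^{k+1}&=\text{result of $T^k$ steps of Nystr\"om PCG on } H_\rho x=r^k,\quad r^k=c+\rho(z^k-u^k),\\
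  z^{k+1}&=\operatorname{argmin}_z\big\{h(z)+\tfrac\rho2\|x^{k+1}+u^k-z\|^2\big\},\\
  u^{k+1}&=u^k+x^{k+1}-z^{k+1}.
\end{aligned}
\end{equation}
One preconditioner serves for all $k$.

\section{Convergence analysis}
\label{sec:analysis}
We begin with the condition number, from which everything else follows.

\begin{theorem}\label{thm:main}
Let $H$ be psd, let $\rho>0$, and suppose that
\[
  s\ge 6\deff(\rho)+3\log(1/\delta).
\]
Then $\hat\lambda_s\le\rho/5$.
With probability at least $1-\delta$ we have $\|E\|\le\rho$, and on this event
\[
  \rho P\preceq H_\rho\preceq\tfrac{11}{5}\rho P,
  \qquad\text{so that}\qquad
  \kappa_2(P^{-1/2}H_\rho P^{-1/2})\le\tfrac{11}{5}.
\]
\end{theorem}

The sketch size in \eqref{eq:original} is at least $8\deff(\rho)+64\log(16/\delta)$.
Hence Theorem~\ref{thm:main} contains \cite[Theorem 4.1]{ZFU} for all values of the parameters.
Its first consequence is that each PCG step halves a bound on the error.

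\begin{corollary}\label{cor:pcg}
Let $s$ be as in Theorem~\ref{thm:main}.
On the event $\|E\|\le\rho$, for every $r$ and every $t\ge0$, the Nystr\"om PCG iterate $x_t$ and the solution $x_\star$ of \eqref{eq:system} satisfy
\[
  \|x_t-x_\star\|\le 2^{-t}\,\|r\|/\rho
  \qquad\text{and}\qquad
  \|x_t-x_\star\|\le 2^{2-t}\,\|x_\star\|.
\]
\end{corollary}

The second bound implies \cite[Corollary 4.2]{ZFU}, which has $2^{4-t}$ in place of $2^{2-t}$.
It needs slightly more than the argument given there, because the condition number alone controls the relative error of $P^{1/2}x_t$ rather than that of $x_t$.
The first bound is the one we use for ADMM.

\begin{theorem}\label{thm:admm}
Let $s$ be as in Theorem~\ref{thm:main}, and let $\{\varepsilon^k\}_{k\ge0}$ be positive and summable.
Suppose that $\|r^k\|\le R$ for all $k$, and that the integers $T^k\ge0$ satisfy $T^k\ge\log_2\big(R/(\varepsilon^k\rho)\big)$.
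With probability at least $1-\delta$, the iterates \eqref{eq:admm} have both of the following properties.
\begin{enumerate}
  \item $\|x^{k+1}-H_\rho^{-1}r^k\|\le\varepsilon^k$ for every $k\ge0$.
  \item $x^k$ tends to a solution of \eqref{eq:problem}, and $\rho u^k$ tends to a solution of its dual.
\end{enumerate}
\end{theorem}

The choice $T^k=4+\lceil2\log(R/(\varepsilon^k\rho))\rceil$, read as $0$ if it is negative, meets the requirement.
We therefore recover \cite[Theorem 4.3]{ZFU}.

Our last statement concerns the computable quantity $(\hat\lambda_s+\rho)/\rho$, which the adaptive version of NysADMM uses to select the rank.
It implies \cite[Theorem 4.4]{ZFU}.

\begin{theorem}\label{thm:ada}
Let $\epsilon>0$ and $s\ge8\deff(\epsilon\rho/6)+3\log(1/\delta)$.
Then $(\hat\lambda_s+\rho)/\rho\le1+\epsilon/42$, and with probability at least $1-\delta$,
\[
  \Big|\kappa_2(P^{-1/2}H_\rho P^{-1/2})-\frac{\hat\lambda_s+\rho}{\rho}\Big|\le\frac{\epsilon}{6}.
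\]
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}
The guarantees for NysADMM require only that the kernel of $\Omega^T$ contain no long vector of a certain ellipsoid.
Exchanging the order of integration in one Gaussian integral establishes this, with better constants than those in \cite{ZFU}.
The computation uses the exact law of $\Omega^Tx$, so it does not directly cover sparse or structured test matrices.

\appendix
\section{Proofs of main results}
\label{sec:proofs}

\subsection{Preliminaries}
\label{sec:prelim}

\subsubsection{Deterministic properties of the Nystr\"om approximation}

\begin{lemma}\label{lem:det}
For every $\Omega$ and every $\rho>0$:
\begin{enumerate}
  \item $0\preceq E\preceq H$ and $\Omega^TE=0$.
  \item $\hat\lambda_s/(\hat\lambda_s+\rho)\le\deff(\rho)/s$.
  \item $P\succeq I$ and $\rho P\preceq H_\rho\preceq(\hat\lambda_s+\rho+\|E\|)P$.
\end{enumerate}
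\end{lemma}

\begin{proof}
(1) We have $E=H^{1/2}(I-\Pi)H^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $H^{1/2}\Omega$.

(2) Since $H\succeq\hat H$, at least $s$ eigenvalues of $H$ are at least $\hat\lambda_s$.
Each contributes at least $\hat\lambda_s/(\hat\lambda_s+\rho)$ to $\deff(\rho)$.

(3) Formula \eqref{eq:P} shows that $P\succeq I$.
It also shows that $\hat H+\rho I$ equals $(\hat\lambda_s+\rho)P$ on the range of $U$ and equals $\rho P$ on the orthogonal complement.
Hence $\rho P\preceq\hat H+\rho I\preceq(\hat\lambda_s+\rho)P$.
Add $0\preceq E\preceq\|E\|P$.
\end{proof}

\subsubsection{Two Gaussian formulas}
Let $\gamma\sim N(0,1)$.
For $a\ge0$ we have $\mathbb{E}\,e^{-a\gamma^2/2}=(1+a)^{-1/2}$.
If $y\sim N(0,C)$ in $\R^s$ and $\tau>0$, diagonalizing $C$ therefore gives
\begin{equation}\label{eq:laplace}
  \mathbb{E}\,\phi(y)=\det(C+\tau I)^{-1/2},
  \qquad\text{where}\quad
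  \phi(y)=\tau^{-s/2}e^{-\|y\|^2/(2\tau)}.
\end{equation}
Next, Stirling's bound $\Gamma(a)\ge\sqrt{2\pi}\,a^{a-1/2}e^{-a}$ for $a>0$, together with $(1+1/s)^s\ge2$, gives
\begin{equation}\label{eq:stirling}
  \mathbb{E}|\gamma|^s=\frac{2^{s/2}}{\sqrt\pi}\,\Gamma\Big(\frac{s+1}{2}\Big)
  \ge\sqrt{\frac2e}\,\Big(\frac{s+1}{e}\Big)^{s/2}
  \ge\Big(\frac se\Big)^{s/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}
The theorem follows from one moment bound.

\begin{lemma}\label{lem:moment}
Let $\theta=\|E\|/(\|E\|+\rho)$. For every sketch size $s$,
\[
  \mathbb{E}\,\theta^{s/3}\le\Big(\frac{e\,\deff(\rho)}{s}\Big)^{s/3}.
\]
\end{lemma}

\begin{proof}
Let $D=HH_\rho^{-1}=I-\rho H_\rho^{-1}$, so that $D$ is psd and $\tr D=\deff(\rho)$.

\medskip\noindent\emph{Step 1: a vector that the sketch annihilates.}
For every $\Omega$ there is a vector $v$ with
\begin{equation}\label{eq:witness}
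  \Omega^Tv=0,\qquad \|v\|^2=\theta,\qquad vv^T\preceq D.
\end{equation}
If $E=0$, take $v=0$.
Otherwise let $q$ be a unit eigenvector of $E$ with eigenvalue $\|E\|$.
Item 1 of Lemma~\ref{lem:det} gives $\Omega^Tq=0$ and $\|E\|qq^T\preceq E\preceq H$.
Since inversion reverses order,
\[
  D\succeq I-\rho\big(\|E\|qq^T+\rho I\big)^{-1}=\theta qq^T,
\]
and we take $v=\sqrt\theta\,q$.

\medskip\noindent\emph{Step 2: one integral in two orders.}
Fix $\tau>0$, let $\phi$ be as in \eqref{eq:laplace}, and draw $\xi\sim N(0,D)$ independently of $\Omega$.
Define
\[
  Z=\|\xi\|^s\,\phi(\Omega^T\xi),\qquad \Delta=\det(\Omega^TD\Omega+\tau I).
\]
First fix $\xi$.
Then $\Omega^T\xi\sim N(0,\|\xi\|^2I)$, so \eqref{eq:laplace} gives
\[
  \mathbb{E}_\Omega Z=\|\xi\|^s\big(\|\xi\|^2+\tau\big)^{-s/2}\le1.
\]
Now fix $\Omega$ instead.
By \eqref{eq:witness}, $\xi$ has the law of $\gamma v+w$, where $\gamma\sim N(0,1)$ and $w\sim N(0,D-vv^T)$ are independent.
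Its sketch $\Omega^T(\gamma v+w)=\Omega^Tw$ does not involve $\gamma$, and has law $N(0,\Omega^TD\Omega)$.
For each $w$, symmetry of $\gamma$, convexity of $\|\cdot\|^s$, and \eqref{eq:stirling} give
\[
  \mathbb{E}_\gamma\|\gamma v+w\|^s
  =\mathbb{E}_\gamma\frac{\|\gamma v+w\|^s+\|\gamma v-w\|^s}{2}
  \ge\mathbb{E}_\gamma\|\gamma v\|^s
  \ge(s\theta/e)^{s/2}.
\]
Multiply by $\phi(\Omega^Tw)$ and average over $w$.
By \eqref{eq:laplace}, this yields $\mathbb{E}_\xi Z\ge(s\theta/e)^{s/2}\Delta^{-1/2}$.
As $Z\ge0$, the two orders of integration agree, and so
\begin{equation}\label{eq:key}
  \mathbb{E}\big[\theta^{s/2}\Delta^{-1/2}\big]\le(e/s)^{s/2}.
\end{equation}

\medskip\noindent\emph{Step 3: removing the determinant.}
By Hadamard's inequality, $\Delta$ is at most the product of the diagonal entries $\omega_j^TD\omega_j+\tau$, where $\omega_1,\dots,\omega_s$ are the columns of $\Omega$.
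These entries are independent with mean $\tr D+\tau$, so $\mathbb{E}\Delta\le(\tr D+\tau)^s$.
H\"older's inequality and \eqref{eq:key} give
\[
  \mathbb{E}\,\theta^{s/3}
  \le\Big(\mathbb{E}\big[\theta^{s/2}\Delta^{-1/2}\big]\Big)^{2/3}(\mathbb{E}\Delta)^{1/3}
  \le\Big(\frac{e\,(\tr D+\tau)}{s}\Big)^{s/3}.
\]
Let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event $\|E\|>\rho$ is the event $\theta>1/2$.
By Markov's inequality, Lemma~\ref{lem:moment}, and the bounds $a\le e^{a-1}$ and $2e<6$,
\[
  \mathbb{P}\{\|E\|>\rho\}
  \le\Big(\frac{2e\,\deff(\rho)}{s}\Big)^{s/3}
  \le\exp\Big(\frac{6\deff(\rho)-s}{3}\Big)\le\delta.
\]
Item 2 of Lemma~\ref{lem:det} gives $\hat\lambda_s/(\hat\lambda_s+\rho)\le1/6$, that is, $\hat\lambda_s\le\rho/5$.
When $\|E\|\le\rho$, item 3 then gives $\rho P\preceq H_\rho\preceq\frac{11}{5}\rho P$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pcg}}
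\begin{proof}
Let $B=P^{-1}H_\rho$.
The PCG iterate $x_t$ minimizes $\|x-x_\star\|_{H_\rho}$ over the span of the vectors $B^jP^{-1}r$, $0\le j<t$ \cite[Chapters 6 and 9]{Saad}.
Since $P^{-1}r=Bx_\star$, every polynomial $p$ of degree at most $t$ with $p(0)=1$ satisfies
\[
  \sqrt\rho\,\|x_t-x_\star\|\le\|x_t-x_\star\|_{H_\rho}\le\|p(B)x_\star\|_{H_\rho}.
\]
The matrix $B$ is self-adjoint in the $H_\rho$ inner product, and its spectrum lies in $[\rho,3\rho]$ by Theorem~\ref{thm:main}.
Thus $G=I-B/(2\rho)$ has operator norm at most $1/2$ for $\|\cdot\|_{H_\rho}$.
Taking $p(B)=G^t$ and using $\|x_\star\|_{H_\rho}^2=r^TH_\rho^{-1}r\le\|r\|^2/\rho$ proves the first bound.

The second bound is trivial for $t=0$, so let $t\ge1$.
Put $\mu=\hat\lambda_s+\rho$ and
\[
  F=\mu P-H_\rho=\hat\lambda_s(I-UU^T)-E.
\]
Then $-\rho I\preceq F\preceq\rho I$, so $\|F\|\le\mu$.
Because $H_\rho\preceq3\rho P$ and $P\succeq I$, the vector $y=(I-B/\mu)x_\star=\mu^{-1}P^{-1}Fx_\star$ satisfies
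\[
  \|y\|_{H_\rho}^2\le3\rho\,y^TPy=3\rho\mu^{-2}(Fx_\star)^TP^{-1}(Fx_\star)\le3\rho\|x_\star\|^2.
\]
Taking $p(B)=G^{t-1}(I-B/\mu)$ gives $\|x_t-x_\star\|\le\sqrt3\,2^{1-t}\|x_\star\|\le2^{2-t}\|x_\star\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:admm}}
The passage from item 1 to item 2 is a special case of a theorem of Eckstein and Bertsekas \cite{EB}.
We include the classical Douglas--Rachford argument for completeness.

\begin{proof}
Work on the event $\|E\|\le\rho$.
Corollary~\ref{cor:pcg} holds for all right-hand sides at once, so $\|x^{k+1}-H_\rho^{-1}r^k\|\le2^{-T^k}R/\rho\le\varepsilon^k$ for all $k$.
This is item 1.

For $\psi\in\{f,h\}$, let $J_\psi(y)=\operatorname{argmin}_x\{\psi(x)+\frac\rho2\|x-y\|^2\}$.
Then $x=J_\psi(y)$ exactly when $\rho(y-x)\in\partial\psi(x)$, and monotonicity of $\partial\psi$ says that $S_\psi=2J_\psi-I$ is nonexpansive.
Define
\[
  \Phi(y)=\tfrac12\big(y+S_f(S_h(y))\big)=J_f(S_h(y))+y-J_h(y).
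\]
Writing $z=J_h(y)$ and $u=y-z$, we see that the fixed points of $\Phi$ are the sums $z+u$ with
\begin{equation}\label{eq:kkt}
  -\rho u=\nabla f(z),\qquad \rho u\in\partial h(z).
\end{equation}
Such a pair exists because \eqref{eq:problem} has a solution and $f$ is smooth.
Conversely, \eqref{eq:kkt} gives $f(z)+h(z)=-f^*(-\rho u)-h^*(\rho u)$, so $z$ is primal optimal and $\rho u$ is dual optimal.

For $k\ge1$, set $y^k=z^k+u^k=x^k+u^{k-1}$.
Then $z^k=J_h(y^k)$ and $H_\rho^{-1}r^k=J_f(z^k-u^k)=J_f(S_h(y^k))$.
Item 1 therefore reads $\|y^{k+1}-\Phi(y^k)\|\le\varepsilon^k$.
For any fixed point $y_\star$, the parallelogram law and nonexpansiveness of $S_f\circ S_h$ give
\begin{equation}\label{eq:fejer}
  \|\Phi(y^k)-y_\star\|^2+\|\Phi(y^k)-y^k\|^2\le\|y^k-y_\star\|^2.
\end{equation}
Hence $\|y^k-y_\star\|+\sum_{j\ge k}\varepsilon^j$ is nonincreasing, and $\|y^k-y_\star\|$ converges.
The sequence $\|\Phi(y^k)-y_\star\|$ has the same limit, so \eqref{eq:fejer} forces $\Phi(y^k)-y^k\to0$.
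The bounded sequence $y^k$ thus has a cluster point $\bar y$ that is fixed by $\Phi$.
Choosing $y_\star=\bar y$ shows that $y^k\to\bar y$.
By continuity of $J_h$, the pair $(z^k,u^k)$ converges to a pair $(z,u)$ satisfying \eqref{eq:kkt}.
Finally, $x^k=z^k+u^k-u^{k-1}\to z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ada}}
\begin{proof}
Neither $\hat\lambda_s$ nor $E$ depends on $\rho$, so we may bound them using $\sigma=\epsilon\rho/6$ in its place.
Item 2 of Lemma~\ref{lem:det} gives $\hat\lambda_s\le\sigma/7=\epsilon\rho/42$, which is the first claim.
Theorem~\ref{thm:main} gives $\|E\|\le\sigma$ with probability at least $1-\delta$.
On that event, the bound $\kappa_2\ge1$ and item 3 of Lemma~\ref{lem:det} yield
\[
  -\frac{\epsilon}{42}\le\kappa_2(P^{-1/2}H_\rho P^{-1/2})-\frac{\hat\lambda_s+\rho}{\rho}\le\frac{\|E\|}{\rho}\le\frac{\epsilon}{6}.\qedhere
\]
\end{proof}

\end{document}
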